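# On the dimension limits of iteratively sure independence screening algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Lv (2008) designed sure independence screening for $\log p=n^\xi$, and added an iterative version (ISIS) to recover relevant predictors that are marginally uncorrelated with the response. Zhang, Jiang and Lan (2018) proved the sure screening property of ISIS and its relatives, but only for candidate sets much smaller than the recommended size $n/\log n$. We show that the property is false at the recommended size, and we locate where it is lost. For the non-penalized algorithms we derive an asymptotically exact recursion. It shows that a predictor needing $\ell$ iterations to surface is recovered only up to the sharp threshold $2\log p=(cn\log^{\ell-1}n)^{1/\ell}$, with $c$ explicit. In a chain model, ISIS tuned by BIC has the same critical exponent $1/\ell$. Hence, for every $\xi>0$, it fails in some fixed, well-conditioned Gaussian model. With a penalty of the usual order and one strong hidden predictor, the critical exponent is $1/2$ for ISIS and $2/3$ for Vanilla ISIS. A larger penalty restores sure screening for ISIS.

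## 1 Introduction

Sure independence screening (SIS) keeps the $d$ predictors most correlated with the response. Fan and Lv (2008) showed that it retains all relevant predictors, even when $p$ grows exponentially in a power of $n$, provided their marginal correlations are large enough. To remove that proviso they proposed ISIS. Each iteration screens $d=\lfloor n/\log n\rfloor$ candidates against the current residual and applies the LASSO (Tibshirani, 1996) or SCAD (Fan and Li, 2001) to them. Their implementation tunes the penalty by BIC. The Vanilla ISIS (Van-ISIS) of Fan, Samworth and Wu (2009) also permits deletions; see Saldana and Feng (2018) for software.

Zhang, Jiang and Lan (2018) arranged these methods into nine combinations of a screening criterion and a selection criterion, and proved sure screening results for all nine. Their theorems allow $O(n^{\xi_s})$ candidates in total, where $\xi+3\xi_s<1$. The other guarantees we know for greedy selection in exponential dimension, such as Wang (2009), Ing and Lai (2011) and Wang, Kwon and Shim (2012), also rest on bounds for sparse eigenvalues. Such bounds hold only for models of size $O(n/\log p)$. The recommended $d$ exceeds this by a polynomial factor, so these results do not cover ISIS at its recommended size in the regime it was designed for.

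One might expect extra candidates to cause only false positives. We prove that they also cause permanent false negatives. The table gives the critical value of $\xi$ when $d=\lfloor n/\log n\rfloor$. Sure screening holds below it. Above it, with probability tending to one, no iterate contains the true model. The *depth* of a model is the number of iterations needed at the population level.

| Algorithm | Model | Critical $\xi$ |
|---|---|---|
| Non-penalized, any screening criterion | Any fixed model of depth $\ell\ge2$ | $1/\ell$, with a sharp constant |
| ISIS tuned by BIC | Chain of depth $\ell\ge 2$ | $1/\ell$ |
| ISIS, $\lambda\asymp\sigma\sqrt{\log p/n}$ | One strong hidden predictor | $1/2$ |
| Van-ISIS, same $\lambda$ | One strong hidden predictor | $2/3$ |
| ISIS, $\sqrt{\log p/n}\ll\lambda\ll1$ | Any fixed model | Succeeds for all $\xi<1$ |

The exact thresholds are proved for a fixed group of correlated predictors accompanied by independent noise predictors. The failure of BIC-tuned ISIS for $\xi>1/\ell$ is also proved for every well-conditioned covariance of the noise predictors.

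The closest earlier work concerns spurious correlation. Fan, Guo and Hao (2012) showed that spuriously selected predictors bias the residual variance downward; see also Fan, Shao and Zhou (2018). Chen and Chen (2008) studied the overselection of BIC. We determine how this bias compounds over iterations and when it hides relevant predictors. Our proofs use Gaussian conditioning, as in Donoho et al. (2012) and Bolthausen (2014), and leave-out arguments, as in El Karoui et al. (2013). Those works treat proportionally growing dimensions.

Section 2 describes the algorithms and Section 3 states the results. Section 4 proves them from four preliminary results, whose proofs are in the Appendix. Section 5 discusses what remains open.

## 2 Background

### 2.1 Models and notation

We observe $n$ independent copies of $(x,y)$, where $y=x^\top\beta+\epsilon$, and write $Y=X\beta+\boldsymbol\epsilon$ with $X=[X_1,\dots,X_p]$. Let $\mathcal T=\{j:\beta_j\ne0\}$, $t=|\mathcal T|$, $\beta_{\min}=\min_{\mathcal T}|\beta_j|$, $\sigma^2=\operatorname{var}(\epsilon)$ and $\sigma_y^2=\operatorname{var}(y)$.

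For an index set $\mathcal S$, let $H_{\mathcal S}$ be the projection on the column space of $X_{\mathcal S}$, and put
$$M_{\mathcal S}=I-H_{\mathcal S},\qquad r_{\mathcal S}=M_{\mathcal S}Y,\qquad R_{\mathcal S}=\|r_{\mathcal S}\|^2,\qquad u_{\mathcal S}=r_{\mathcal S}/\|r_{\mathcal S}\|.$$
A subscript $k$ refers to the model $\mathcal S_k$ after $k$ iterations, with $\mathcal S_0=\emptyset$. We set
$$z=\sqrt{2\log p},\qquad \gamma=dz^2/n.$$

"W.h.p." means with probability tending to one. Asymptotic statements about random quantities hold w.h.p., and those about matrices refer to the operator norm. The positive constants $c,C$ may change from line to line.

### 2.2 Iterative screening algorithms

We use the formulation of Zhang, Jiang and Lan (2018), with $d$ candidates in every iteration and no sample standardization of the columns. The candidate set $\mathcal A_{k+1}$ consists of the $d$ indices $j\notin\mathcal S_k$ with the largest *scores* $\psi_k(X_j)$, where
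$$\psi_k(v)=|v^\top u_k|\,\big(\sqrt n/\|M_kv\|\big)^{\alpha}.$$
By their Corollary 1 and Proposition 3, the values $\alpha=0,1,2$ give their Screening Criteria 1, 2 and 3. These rank by correlation with the residual, by reduction of the residual sum of squares, and by fitted coefficient, respectively. The $d$-th largest score is the *cutoff* $\omega_k$.

For a response $\tilde Y$ and an index set $\mathcal A$, the penalized fit is the global minimizer of
$$Q(b)=\|\tilde Y-X_{\mathcal A}b\|^2+n\sum_jp_\lambda(|b_j|),$$
with ties broken lexicographically. The penalty is LASSO or SCAD. In both cases $p_\lambda(s)=\lambda s$ on $[0,\lambda]$, and $p_\lambda'$ is nonnegative, nonincreasing and 1-Lipschitz. With $\mu=n\lambda/2$ and $\hat r=\tilde Y-X_{\mathcal A}b$, the fit therefore satisfies
$$|X_j^\top\hat r|\le\mu\quad(j\in\mathcal A),\qquad \operatorname{sgn}(b_j)X_j^\top\hat r=\tfrac n2p_\lambda'(|b_j|)\ge\mu-\tfrac n2|b_j|\quad(b_j\ne0).\tag{1}$$

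The three selection criteria are as follows.

1. $\mathcal S_{k+1}=\mathcal S_k\cup\mathcal A_{k+1}$.
2. $\mathcal S_{k+1}=\mathcal S_k\cup\mathcal B_{k+1}$, where $\mathcal B_{k+1}$ is the support of the penalized fit of $r_k$ on $\mathcal A_{k+1}$.
3. $\mathcal S_{k+1}$ is the support of the penalized fit of $Y$ on $\mathcal S_k\cup\mathcal A_{k+1}$.

ISIS is Selection Criterion 2 with $\alpha=0$. Van-ISIS is Selection Criterion 3 with $\alpha=1$.

The level $\lambda$ is either deterministic or *tuned by BIC*. In the latter case each iteration minimizes $n\log\|\hat r\|^2+\|b\|_0\log n$ over a deterministic grid of $n^{O(1)}$ values of $\lambda$ that includes $0$.

The iterations continue as long as $|\mathcal S_k|\le n/2$. An algorithm **succeeds** if, for some fixed $K$, w.h.p. $\mathcal T\subset\mathcal S_k$ for all $k\ge K$. It **fails** if w.h.p. $\mathcal T\not\subset\mathcal S_k$ for every $k$. Failure thus also excludes the weakened property that some iterate contains $\mathcal T$.

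## 3 Dimension limits of iterative algorithms

### 3.1 Technical assumptions

- **(A1)** The vector $(x,y)$ is centered Gaussian and each $x_j$ has unit variance. For a fixed $m$, we have $\emptyset\ne\mathcal T\subset\mathcal U=\{1,\dots,m\}$. The covariance of $(x_{\mathcal U},y)$ is nonsingular and does not depend on $n$. The *noise predictors* $(x_j)_{j>m}$ are independent of $(x_{\mathcal U},y)$.
- **(A2)** The noise predictors are mutually independent.
- **(A3)** $\log n\ll\log p\ll n$, $d\le n/\log n$ and $\liminf\gamma>0$.

Some results need only the following weakening of (A2).

- **(A2′)** The covariance of the noise predictors has eigenvalues in a fixed interval $[\tau_{\min},\tau_{\max}]\subset(0,\infty)$.

When $\log p\asymp n^\xi$ with $0<\xi<1$, these models satisfy all four assumptions of Zhang, Jiang and Lan (2018). Only their restriction on the number of candidates is dropped.

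Write $\mathcal F_k=\mathcal S_k\cap\mathcal U$ and $\mathcal N_k=\mathcal A_k\setminus\mathcal U$. For $\mathcal F\subset\mathcal U$ and $j\in\mathcal U\setminus\mathcal F$, define
$$V(\mathcal F)=\operatorname{var}(y\mid x_{\mathcal F}),\qquad a_j(\mathcal F)=\frac{\operatorname{cov}(x_j,y\mid x_{\mathcal F})}{V(\mathcal F)},\qquad w_j(\mathcal F)=\operatorname{var}(x_j\mid x_{\mathcal F},y).$$
Let $\mathcal L_0=\emptyset$ and $\mathcal L_{k+1}=\mathcal L_k\cup\{j:a_j(\mathcal L_k)\ne0\}$. The *depth* is $\ell=\min\{k:\mathcal T\subset\mathcal L_k\}$. It is at most $t$, because $\mathcal T\not\subset\mathcal F$ implies
$$\sum_{j\in\mathcal T\setminus\mathcal F}\beta_j\operatorname{cov}(x_j,y\mid x_{\mathcal F})=\operatorname{var}(x^\top\beta\mid x_{\mathcal F})>0.\tag{2}$$
Depth one is the marginal correlation assumption of SIS.

In the *chain model*, $m=\ell$ and the sequence $y,x_1,\dots,x_\ell$ has unit variances. Neighbours have correlation $\rho\in(0,1/2)$ and all other correlations vanish. The tridiagonal normal equations give $\mathcal T=\mathcal U$. For $\mathcal F=\{1,\dots,i\}$ we have $a_j(\mathcal F)=0$ when $j>i+1$, and hence $a_{i+1}(\mathcal F)\neq0$ by (2). The depth is therefore $\ell$. The condition number is at most $(1+2\rho)/(1-2\rho)$, which can be arbitrarily close to one.

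### 3.2 Main theorems

We first describe each iteration of the non-penalized algorithms.

**Theorem 1.** *Assume (A1)–(A3), and apply Selection Criterion 1 with any $\alpha\in\{0,1,2\}$. Fix $k\ge0$ and $\eta>0$. Then w.h.p.*
$$\frac n{R_{k+1}}=(1+o(1))\left\{(1+\gamma)\frac n{R_k}+\frac1{V(\mathcal F_{k+1})}-\frac1{V(\mathcal F_k)}\right\}.\tag{3}$$
*Moreover, w.h.p. each $j\in\mathcal U\setminus\mathcal F_k$ enters at iteration $k+1$ if $\Psi_{j,k}\ge(1+\eta)z^2$, and does not enter if $\Psi_{j,k}\le(1-\eta)z^2$. Here*
$$\Psi_{j,k}=\frac{a_j^2R_k}{(w_j+a_j^2R_k/n)^\alpha},$$
*with $a_j$ and $w_j$ evaluated at $\mathcal F_k$.*

Thus $R_k$ acts as the sample size still available for finding a hidden predictor, and spurious fitting divides it by $1+\gamma$ in every iteration. For a model of depth $\ell\ge2$, put
$$\Lambda_n=\frac n{z^2\gamma^{\ell-1}},\qquad c_\alpha=\sigma_y^2\min_{j\in\mathcal T\setminus\mathcal L_{\ell-1}}\frac{a_j(\mathcal L_{\ell-1})^2}{w_j(\mathcal L_{\ell-1})^\alpha}>0.$$

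**Corollary 1.** *In the setting of Theorem 1, suppose that $\gamma\to\infty$ and $\ell\ge2$. The algorithm succeeds in $\ell$ iterations if $\liminf c_\alpha\Lambda_n>1$. It fails if $\limsup c_\alpha\Lambda_n<1$.*

**Remark 1.** For $d=\lfloor n/\log n\rfloor$, the threshold is
$$2\log p=\big(c_\alpha\,n\log^{\ell-1}n\big)^{1/\ell}.$$
Since $w_j<1$, we have $c_0<c_1<c_2$. In these models the three screening criteria are therefore strictly ordered, and ranking by fitted coefficients tolerates the largest dimension.

**Remark 2.** Let $d\asymp n^{\xi_s}$ and $\log p\asymp n^\xi$. If $\xi+\xi_s>1$, every sufficiently deep model causes failure. If $\xi+\xi_s<1$, the usual sparse eigenvalue argument, recalled in the proof of Theorem 4, gives success in every fixed model. For these algorithms and models, the sufficient condition $\xi+3\xi_s<1$ is thus replaced by the exact boundary $\xi+\xi_s=1$.

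The selection step is meant to discard spurious candidates. Tuned by BIC, it does not change the order of the threshold.

**Theorem 2.** *Assume (A1), (A3) and $\gamma\to\infty$. In the chain model of depth $\ell\ge2$, apply ISIS with LASSO or SCAD tuned by BIC.*

*(i) Under (A2), ISIS succeeds if $\Lambda_n\to\infty$ and fails if $\Lambda_n\to0$.*

*(ii) Under (A2′), ISIS fails if $\Lambda_n(\log n)^{\ell-1}\to0$.*

**Remark 3.** Take $d=\lfloor n/\log n\rfloor$ and $\log p\asymp n^\xi$ for any $\xi\in(0,1)$. ISIS then fails in every chain with $\ell>1/\xi$, although the true model has fixed size and fixed coefficients.

We next take a penalty of the order prescribed by high-dimensional theory, and a single marginally uncorrelated predictor.

**Theorem 3.** *Assume (A1) and (A2) with $m=2$, $\operatorname{cov}(x_2,y)=0$ and $\beta_2\ne0$. Let $d=\lfloor n/\log n\rfloor$ and $\log p\asymp n^\xi$, where $0<\xi<1$. Use LASSO or SCAD with $\lambda=2\theta z/\sqrt n$, where $\theta$ is fixed and*
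$$C_0\sigma\le\theta<\theta^*:=V(\{1\})/\sigma_y.$$
*The constant $C_0$ depends only on $\operatorname{corr}(x_1,x_2)$. Then both ISIS and Van-ISIS have $R_1=n^{1-\xi/2+o(1)}$, and:*

*(i) ISIS succeeds if $\xi<1/2$ and fails if $\xi>1/2$.*

*(ii) Van-ISIS succeeds if $\xi<2/3$ and fails if $\xi>2/3$.*

**Remark 4.** If $\beta$ is scaled up with $\sigma$ fixed, then $\theta^*\to\infty$. So for any fixed $\theta\ge C_0\sigma$, a sufficiently *strong* signal triggers these failures. The same penalized fit applied to all $p$ predictors retains $\mathcal T$ for every $\xi<1$, by Proposition 4 below.

Finally, a lower bound on $\lambda$ can replace the restriction on the number of candidates. This result does not use (A1)–(A3).

**Theorem 4.** *Let $p\ge n$ and $x\sim N(0,\Sigma)$, with the eigenvalues of $\Sigma$ in $[\tau_{\min},\tau_{\max}]$. Let $\epsilon$ be centered Gaussian and independent of $x$. The parameters $\beta\ne0$, $\sigma$ and $\Sigma$ may depend on $n$. There is a constant $C_*=C_*(\tau_{\min},\tau_{\max})$ with the following property. Suppose that*
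$$C_*\frac{\sigma_y^2}{\beta_{\min}}\sqrt{\frac{\log p}n}\le\lambda\le\frac{\beta_{\min}}{C_*}.$$
*Then Selection Criterion 2, with any $\alpha$ and any $1\le d\le n/\log n$, w.h.p. gives $\mathcal T\subset\mathcal S_k$ for all $k\ge C_*\sigma_y^2/\beta_{\min}^2$.*

## 4 Technical details

### 4.1 Preliminary results

We use two elementary facts. First, suppose that $M_{\mathcal S}X_{\mathcal A}=u_{\mathcal S}\zeta^\top+W$, where $W$ has full column rank and $W^\top u_{\mathcal S}=0$. Minimizing $(\sqrt{R_{\mathcal S}}-\zeta^\top b)^2+\|Wb\|^2$ gives
$$R_{\mathcal S\cup\mathcal A}=\frac{R_{\mathcal S}}{1+\zeta^\top(W^\top W)^{-1}\zeta}.\tag{4}$$
Second, the singular values of an $N\times q$ standard Gaussian matrix lie within $\sqrt q+s$ of $\sqrt N$ with probability at least $1-2e^{-s^2/2}$ (Vershynin, 2010, Corollary 5.35).

The first proposition says that screened noise predictors can fit any residual.

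**Proposition 1.** *Assume (A1), (A2′) and (A3). W.h.p., the following hold for all unit vectors $u\in\mathbb R^n$.*

*(a) At least $d$ noise columns satisfy $|X_j^\top u|\ge cz$. Consequently all cutoffs are at least $cz$.*

*(b) If $\mathcal N$ indexes the $d-m$ noise columns with the largest $|X_j^\top u|$, then $\|M_{\mathcal N}u\|^2\le C\log n/\gamma$.*

The second describes the predictors that have not been selected.

**Proposition 2.** *Assume (A1), (A2′) and (A3). Apply Selection Criterion 1 or 2, fix $k$, and let $\mathcal J=\mathcal U\setminus\mathcal F_k$. Put $a=(a_j(\mathcal F_k))_{j\in\mathcal J}$ and $\Omega=\operatorname{cov}(x_{\mathcal J}\mid x_{\mathcal F_k},y)$.*

*(a) For both $\mathcal S=\mathcal S_k$ and $\mathcal S=\mathcal S_k\cup\mathcal N_{k+1}$, we have $M_{\mathcal S}X_{\mathcal J}=r_{\mathcal S}a^\top+M_{\mathcal S}E$ for a matrix $E$ satisfying*
$$\|E^\top u_{\mathcal S}\|=O(\sqrt{\log n}),\qquad E^\top M_{\mathcal S}E=n(\Omega+o(1)).$$

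*(b) If $R_k=o(z^2)$, then w.h.p. $\mathcal F_i=\mathcal F_k$ for all $i\ge k$.*

*(c) Assume also (A2). Let $P$ project on the span of $u_0,\dots,u_k$ and the penalized residual of iteration 1, the latter being included when $k\ge1$ and a penalty is used. Uniformly over noise predictors $j\notin\mathcal S_k$ and $i\le k$,*
$$\|PX_j\|\le(1+o(1))z,\qquad\|M_iX_j\|^2=(1+o(1))n.$$

For $j\in\mathcal J$, part (a) gives
$$X_j^\top u_k=a_j\sqrt{R_k}+O(\sqrt{\log n}),\qquad\psi_k(X_j)=(1+o(1))\Psi_{j,k}^{1/2}+o(z).\tag{5}$$

The third proposition says that each iteration draws its noise candidates as if from new data.

**Proposition 3.** *Assume (A1)–(A3), apply Selection Criterion 1 or 2, and fix $k$. Suppose that w.h.p. $R_i\le\kappa^2R_{i-1}$ for $1\le i\le k$, where $\kappa<1$ is constant. Condition on $Y$, on $X_{\mathcal U}$, and on the indices and columns of the candidates in the first $k$ iterations.*

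*The remaining noise columns can be coupled with conditionally independent $N(0,I_n)$ vectors $G_j$ so that w.h.p. the noise candidates of iteration $k+1$ are the $|\mathcal N_{k+1}|$ highest-scoring $G_j$. Moreover, $\omega_k=(1+o(1))z$ and $X_{\mathcal N_{k+1}}=u_k\zeta^\top+W$, where*
$$W^\top u_k=0,\qquad\max_j\big||\zeta_j|-z\big|=o(z),\qquad W^\top W=n(I+o(1)),\qquad\|H_kW\|=o(\sqrt n).\tag{6}$$

The last proposition is a standard type of bound for penalized fits; compare Zhang and Zhang (2012). For a Gaussian design with covariance eigenvalues in $[\tau_{\min},\tau_{\max}]$, a union bound shows that w.h.p.
$$\tfrac12\tau_{\min}I\preceq X_{\mathcal S}^\top X_{\mathcal S}/n\preceq2\tau_{\max}I\qquad\text{whenever }|\mathcal S|\le s_0:=\lfloor c_0n/\log p\rfloor,\tag{7}$$
where $c_0$ is a small absolute constant.

**Proposition 4.** *Assume (7). There are constants $\delta,C_1>0$, depending only on $\tau_{\min}$ and $\tau_{\max}$, such that the following hold. Let $b$ be a penalized fit with $\lambda>0$, support $\mathcal B$, and $Q(b)\le\delta s_0n\lambda^2$.*

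*(a) We have $|\mathcal B|\le C_1\{Q(b)-\|M_{\mathcal B}\tilde Y\|^2\}/(n\lambda^2)\le s_0/2$.*

*(b) If $\|b^0\|_0\le s_0/2$ and $\|X_{\mathcal A}^\top(\tilde Y-X_{\mathcal A}b^0)\|_\infty\le\delta n\lambda$, then $\|b-b^0\|\le C_1\lambda\|b^0\|_0^{1/2}$.*

### 4.2 Proof of main theorems

**Proof of Theorem 1.** We use induction on $k$. Since $\liminf\gamma>0$, relation (3) for the earlier iterations gives the hypothesis of Proposition 3. Hence $\omega_k=(1+o(1))z$, and the entry rule follows from (5).

To prove (3), first add the noise candidates. Let $R'=R_{\mathcal S_k\cup\mathcal N_{k+1}}$. By (6), the Gram matrix of $M_kW$ is $n(I+o(1))$ and $\|\zeta\|^2=(1+o(1))dz^2$. So (4) gives
$$n/R'=(1+o(1))(1+\gamma)\,n/R_k.$$

Now add $\mathcal F_{k+1}\setminus\mathcal F_k$, and restrict $a$ and $\Omega$ to this set. Proposition 2(a) and (4) give
$$\frac n{R_{k+1}}=\frac n{R'}+(1+o(1))(a+e)^\top\Omega^{-1}(a+e),\qquad\|e\|^2=O\Big(\frac{\log n}{R'}\Big).$$
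As $n/R'\ge c$, the terms involving $e$ are $o(n/R')$. Finally, the update formula for Gaussian precisions gives $a^\top\Omega^{-1}a=1/V(\mathcal F_{k+1})-1/V(\mathcal F_k)$. ∎

**Proof of Corollary 1.** Since $\gamma\to\infty$, relation (3) gives $R_k=(1+o(1))n\sigma_y^2\gamma^{-k}$ for each fixed $k$. If $\mathcal F_k=\mathcal L_k$, the entry rule gives $\mathcal F_{k+1}\subset\mathcal L_{k+1}$, with equality when $R_k\gg z^2$. If $\mathcal F_{\ell-1}=\mathcal L_{\ell-1}$, then
$$\min_{j\in\mathcal T\setminus\mathcal L_{\ell-1}}\Psi_{j,\ell-1}/z^2=(1+o(1))c_\alpha\Lambda_n.\tag{8}$$

Suppose that $\liminf c_\alpha\Lambda_n>1$. Then $R_k\gg z^2$ for $k<\ell-1$, so $\mathcal F_{\ell-1}=\mathcal L_{\ell-1}$. By (8), $\mathcal T\subset\mathcal S_\ell$.

Suppose that $\limsup c_\alpha\Lambda_n<1$. It suffices to treat subsequences along which each $n/(z^2\gamma^k)$, $k<\ell$, converges in $[0,\infty]$. Let $k$ be the first index with a finite limit. Then $\mathcal F_k=\mathcal L_k$ and $\mathcal F_{k+1}\subset\mathcal L_{k+1}$. It follows that $\mathcal T\not\subset\mathcal F_{k+1}$, by the definition of depth if $k<\ell-1$ and by (8) if $k=\ell-1$. Since $R_{k+1}=o(z^2)$, Proposition 2(b) makes the omission permanent. ∎

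**Proof of Theorem 2.** Compare the BIC of the chosen fit with that of $\lambda=0$. Since $d\log n\le n$,
$$R_{k+1}\le\|\hat r\|^2\le e^{d\log n/n}\|M_{\mathcal A_{k+1}}r_k\|^2\le3\|M_{\mathcal N_{k+1}}r_k\|^2.\tag{9}$$
Under (A2′), Proposition 1(b) bounds the right side by $CR_k\log n/\gamma$.

Under (A2), we apply Proposition 3 inductively. Formula (4), with response $r_k$ and $\mathcal S=\emptyset$, bounds the right side of (9) by $4R_k/\gamma$. The computation in the proof of Theorem 1 gives $R_{k+1}\ge R_{\mathcal S_k\cup\mathcal A_{k+1}}=(1+o(1))R_k/\gamma$. Hence $R_k\asymp n\gamma^{-k}$ for each fixed $k$.

*Failure.* If $\mathcal F_k=\{1,\dots,i\}$, then by (5) every $j\in\mathcal U$ with $j>i+1$ has score $o(z)$. By Proposition 1(a), it is not a candidate. Induction gives $\ell\notin\mathcal S_{\ell-1}$. Under either failure hypothesis $R_{\ell-1}=o(z^2)$, and Proposition 2(b) applies.

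*Success.* Assume (A2) and $\Lambda_n\to\infty$. Suppose that $\mathcal F_k=\{1,\dots,k\}$ with $k<\ell$, and let $j=k+1$. By (5), $|X_j^\top u_k|\gg z$ and $j$ is the only candidate from $\mathcal U$. We show that it is selected.

For each grid value of $\lambda$, let $b$ be the fit of $r_k$ on the $d-1$ noise candidates alone. Its residual is $\hat r=\phi u_k-Wb$, where $\phi=\sqrt{R_k}-\zeta^\top b$.

By Proposition 3 we may replace these candidates by the highest-scoring $G_i$. Since $\alpha=0$, the matrix $W$ is then standard Gaussian on $u_k^\perp$ and independent of $\zeta$. The fit depends on $W$ only through $W^\top W$, so $Wb$ has a uniform direction in $u_k^\perp$. A union bound over the grid gives
$$|X_j^\top Wb|\le C\sqrt{\log n}\,\|Wb\|.\tag{10}$$

Suppose that the fit chosen by BIC omits $j$. It then equals one of these $b$, and $b\ne0$ by (9). Multiplying the second relation in (1) by $|b_i|$ and summing gives
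$$\phi\,\zeta^\top b-\|Wb\|^2\ge\mu\|b\|_1-\tfrac n2\|b\|^2.$$
By (6), this implies
$$\mu\|b\|_1+\tfrac n3\|b\|^2\le2z|\phi|\,\|b\|_1.$$
Therefore $\phi\neq0$, $\mu\le2z|\phi|$ and $\|Wb\|\le Cz|\phi|\sqrt{d/n}$. Using (10) and $d\log n\le n$, we obtain
$$|X_j^\top\hat r|\ge|\phi|\big(|X_j^\top u_k|-Cz\big)>2z|\phi|\ge\mu.$$
This contradicts (1). Thus $\mathcal F_\ell=\mathcal T$. ∎

**Proof of Theorem 3.** Selection Criteria 2 and 3 agree in the first iteration, so Propositions 2 and 3 can be used for both algorithms when $k\le1$. Here $\mu=\theta z\sqrt n$. The main task is to show that the first iteration keeps $n^{1+o(1)}/z$ noise predictors.

*Step 1: the first candidates.* By (5), $\mathcal A_1=\{1\}\cup\mathcal N_1$. Write $u=u_0$ and $X_1=\zeta_0u+hv$, where $v\perp u$ is a unit vector and $h>0$. Then
$$|\zeta_0|\asymp h\asymp\sqrt n,\qquad 1+\zeta_0^2/h^2\to\sigma_y^2/V(\{1\})=\sigma_y/\theta^*.$$
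Change the signs of the noise candidates so that $\zeta_j>0$ in (6). Write $W=vg^\top+W'$ with $W'^\top v=0$, and let $\Gamma=W'^\top W'$.

The columns of $W$ have independent uniform directions in $u^\perp$ and norms $\sqrt n\,(1+O(z/\sqrt n))$. Hence $g_j=\tilde g_j+O(n^{-c})$ uniformly, where the $\tilde g_j$ are independent $N(0,1)$ variables. In particular $\|g\|=O(\sqrt d)$, and so
$$\Gamma=n(I+o(1)),\qquad[hv,W]^\top[hv,W]=\operatorname{diag}(h^2,nI)+o(n).\tag{11}$$

We also have
$$\max_j\zeta_j-\min_j\zeta_j=O(n^{-c}).\tag{12}$$
To see this, note that a noise score $\psi$ has density proportional to $e^{-s^2/2}$ if $\alpha=0$, and to $(1-s^2/n)^{(n-3)/2}$ if $\alpha=1$. Both have logarithmic derivative at most $-s/2$, so $\Pr(\psi>s+\Delta)\le e^{-s\Delta/2}\Pr(\psi>s)$. Choose $s\sim z$ with $\Pr(\psi>s)=2d/p$. Then w.h.p. the $d$ largest noise scores lie in $[s,s+8\log n/z]$. For $\alpha=0$, $\zeta_j$ equals the score. For $\alpha=1$, it equals the score times $\|X_j\|/\sqrt n$. This factor is $1+O(\sqrt{\log n/n})$ on the candidates, because norms and scores are independent. This proves (12).

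*Step 2: the first fit.* Let $\hat\beta_1$ be the coefficient of $X_1$, and let $b$ be the vector of noise coefficients. The residual is $\hat r=\phi u+\chi v-W'b$, where
$$\phi=\|Y\|-\zeta_0\hat\beta_1-\zeta^\top b,\qquad\chi=-h\hat\beta_1-g^\top b.$$
The objective is at most $\|Y\|^2$, and $p_\lambda(s)\ge\lambda s-s^2/2$. Hence
$$|\phi|+|\chi|=O(\sqrt n),\qquad\|b\|=O(1),\qquad\|b\|_1=O(\sqrt n/z).$$

Put $f_j=\zeta_j\phi+g_j\chi$ and $e_j=(|f_j|-\mu)_+$. Since $X_j^\top\hat r=f_j-(\Gamma b)_j$, the two relations in (1) give
$$\|e\|\le2n\|b\|,\qquad\tfrac n3\|b\|^2\le\|e\|_\infty\|b\|_1.\tag{13}$$
The first inequality shows that $\min_je_j=O(n/\sqrt d)=O(\sqrt{n\log n})$. By (12), the $f_j$ differ from each other by $O(\sqrt{n\log n})$. So $\|e\|_\infty=O(\sqrt{n\log n})=o(\mu)$. Consequently,
$$|\phi|\le(\theta+o(1))\sqrt n,\qquad\|b\|^2=O(\sqrt{\log n}/z).\tag{14}$$

Condition (1) for $X_1$ gives $\zeta_0\phi+h\chi=o(n)$, and we have $g^\top b=o(\sqrt n)$. It follows that $\hat\beta_1=\zeta_0\phi/h^2+o(1)$ and
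$$\zeta^\top b=\|Y\|-\phi(1+\zeta_0^2/h^2)+o(\sqrt n)\ge\sigma_y\sqrt n\,(1-\theta/\theta^*-o(1)).$$
Thus $\|b\|_1\asymp\sqrt n/z$. Now (13) forces $e\ne0$, so $|\phi|=(\theta+o(1))\sqrt n$. Therefore $|\chi|\asymp\sqrt n$ and $|\hat\beta_1|\asymp1$. In particular, $\mathcal F_1=\{1\}$.

*Step 3: the number of selected noise predictors.* By (14),
$$\|b\|_0\ge\|b\|_1^2/\|b\|^2\ge cn/(z\sqrt{\log n}).$$
For the upper bound, (12) gives
$$|f_j|-\mu=|\chi|\big(\pm\tilde g_j-s_*+O(n^{-c})\big),$$
where the sign and the random number $s_*$ are common to all $j$.

Let $\eta=1/\log n$ and $K(s)=\#\{j:\pm\tilde g_j>s\}$. W.h.p., for both signs and all real $s$,
$$K(s-\eta)\le CK(s+\eta)+C\log n.$$
Indeed, all $|\tilde g_j|$ are at most $2\sqrt{\log n}$. For $|s|\le3\sqrt{\log n}$, the normal tail changes by a bounded factor over a distance $4\eta$. Chernoff's bounds on a grid of mesh $\eta$ then give the claim.

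Every index counted by $K(s_*+\eta)$ has $e_j\ge|\chi|\eta/2$. So (13) gives $K(s_*+\eta)=O(n\|b\|^2/\eta^2)$. If $b_j\ne0$ and $j$ is not counted by $K(s_*-\eta)$, then (1) gives
$$|(\Gamma b)_j|+n|b_j|/2\ge|\chi|\eta/2.$$
There are again $O(n\|b\|^2/\eta^2)$ such indices. Together with (14), this proves $\|b\|_0=n^{1+o(1)}/z$. By (4) and (11),
$$R_1\asymp\frac n{1+\|b\|_0z^2/n}=n^{1-\xi/2+o(1)}.$$

*Step 4: the second candidates.* Proposition 3 now applies with $k=1$. By (2), $a_2(\{1\})\ne0$. Hence (5) gives $\psi_1(X_2)\asymp\sqrt{R_1}$ and $|X_2^\top r_1|\asymp R_1$. We draw three conclusions.

- Predictor 2 is a candidate if $\xi<2/3$, and is not a candidate if $\xi>2/3$.
- We have $|X_2^\top r_1|\gg\mu$ if $\xi<1/2$, and $|X_2^\top r_1|=o(\mu)$ if $\xi>1/2$.
- Every noise candidate has $|X_j^\top r_1|\le2z\sqrt{R_1}=o(\mu)$.

*Step 5: ISIS.* Here $s_0n\lambda^2\asymp\theta^2n$, while the second objective is at most $R_1=o(n)$. If $\xi>1/2$, Proposition 4(b) with $b^0=0$ shows that the second fit is zero. Then $\mathcal S_2=\mathcal S_1$, and all later iterations repeat the second one.

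If $\xi<1/2$ and the second fit omitted predictor 2, it would be the fit on the noise candidates alone. That fit is zero by the same argument, which contradicts (1) for $X_2$. This proves (i).

*Step 6: Van-ISIS with $\xi<2/3$.* W.h.p. $Q(\beta)\le2n\sigma^2$ and $\|X^\top\boldsymbol\epsilon\|_\infty\le2\sigma z\sqrt n$. For large $C_0$, Proposition 4(b) with $b^0=\beta$ therefore applies simultaneously to all index sets containing $\mathcal T$. Each such fit is within $O(\lambda)=o(1)$ of $\beta$. Since $\mathcal T\subset\mathcal S_1\cup\mathcal A_2$, we obtain $\mathcal T\subset\mathcal S_k$ for all $k\ge2$.

*Step 7: Van-ISIS with $\xi>2/3$.* Every $j\in\mathcal A_2$ is a noise predictor with $|X_j^\top u_1|=(1+o(1))z$. By Proposition 2(c), $PX_j=\pm zu_1+o(z)$. The first residual $\hat r$ satisfies $u_1^\top\hat r=\sqrt{R_1}=o(\sqrt n)$, so $X_j^\top\hat r=o(\mu)$. Thus the first fit $\hat b$, padded with zeros, is stationary on $\mathcal S_1\cup\mathcal A_2$.

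We show that it is the unique global minimizer. The function $s\mapsto p_\lambda(|s|)+s^2/2$ is convex, so for every perturbation $\Delta$,
$$Q(\hat b+\Delta)-Q(\hat b)\ge\|X_{\mathcal S_1\cup\mathcal A_2}\Delta\|^2-\tfrac n2\|\Delta_{\rm noise}\|^2-o(n)\Delta_1^2.$$
The last term needs a comment. It can be omitted for LASSO. For SCAD it holds because $|\hat\beta_1|\asymp1$, while the penalty is $O(\lambda^2)$ and is constant outside an $O(\lambda)$ neighbourhood of zero.

By (6) with $k=1$ and by (11),
$$\|X_{\mathcal S_1\cup\mathcal A_2}\Delta\|^2\ge(1-o(1))\big(h^2\Delta_1^2+n\|\Delta_{\rm noise}\|^2\big).$$
Hence $\mathcal S_2=\mathcal S_1$, and predictor 2 is never selected. ∎

**Proof of Theorem 4.** The constants below do not depend on $C_*$, which is taken large. Work on (7) and on the event $\|Y\|^2\le2n\sigma_y^2$.

Since $\tau_{\min}t\beta_{\min}^2\le\sigma_y^2$, the conditions on $\lambda$ give
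$$t\le C\sigma_y^2/\lambda^2,\qquad\sigma_y^2/\lambda^2\le CC_*^{-2}n/\log p.$$
Thus Proposition 4(a) applies in every iteration and yields $|\mathcal B_{k+1}|\le C_1(R_k-R_{k+1})/(n\lambda^2)$. Summing over iterations gives
$$|\mathcal S_k|+t+1\le s_1:=C\sigma_y^2/\lambda^2\le s_0\qquad\text{for all }k.$$

The rest follows the argument of Wang (2009) and Zhang, Jiang and Lan (2018). By a union bound, w.h.p.
$$|X_j^\top M_{\mathcal S}\boldsymbol\epsilon|\le C\sigma\sqrt{ns_1\log p}\le Cn\beta_{\min}/C_*$$
for all $j$ and all $|\mathcal S|\le s_1$. If $\mathcal J=\mathcal T\setminus\mathcal S_k$ is nonempty, then (7) gives $\|X_{\mathcal J}^\top M_kX_{\mathcal J}\beta_{\mathcal J}\|\ge cn\|\beta_{\mathcal J}\|$. Hence $|X_j^\top r_k|\ge cn\beta_{\min}$ for some $j\in\mathcal J$.

By (7), $\|M_kX_i\|^2\asymp n$ for all $i\notin\mathcal S_k$. So the highest-scoring candidate $i$ also satisfies $|X_i^\top r_k|\ge cn\beta_{\min}\ge2\mu$. Fitting this coordinate alone shows that
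$$R_{k+1}\le\min Q\le R_k-\frac{(|X_i^\top r_k|-\mu)^2}{\|X_i\|^2}\le R_k-cn\beta_{\min}^2.$$
This can happen at most $C\sigma_y^2/\beta_{\min}^2$ times. ∎

## 5 Discussion

Enlarging the candidate set can only help a single screening step, but it can destroy the sure screening property of an iterative algorithm. The relevant quantity is $\gamma=2d\log p/n$. For ISIS in a fixed model, it suffices either to keep $\gamma$ small or to set the penalty above the level of spurious correlation with the *response*. A fixed multiple of the noise-based level does not suffice, and neither does BIC.

Three questions remain open here. We have not analysed Van-ISIS tuned by BIC. Theorem 3 gives exact exponents only for the two-predictor model, so for larger classes it provides upper bounds on the admissible dimension. Finally, the success statements in Corollary 1 and Theorems 2 and 3 assume independent noise predictors.

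## Appendix A. Proof of preliminary results

**Proof of Proposition 1.** W.h.p. all columns have norm at most $C\sqrt n$. Take an $n^{-2}$-net of the unit sphere with at most $e^{3n\log n}$ points. Replacing $u$ by its nearest net point $u'$ changes each $X_j^\top u$ by less than $1/(2n)$.

Fix $u'$ and let $Z=(X_j^\top u')_{j>m}$. In distribution, $Z=Z'+\sqrt{\tau_{\min}}\,g$, where $g$ is standard Gaussian and independent of $Z'$. Let $N(s)=\sum_j\Pr(|Z_j|>s\mid Z')$ and choose $s$ with $N(s)=n^2$. Since $N(\sqrt{\tau_{\min}}z/2)\ge p^{1/2}$, we have $s\ge cz$.

We also have $N(s-1/n)\le2N(s)+1$. Indeed, a shift of order $1/n$ changes a standard normal tail by at most a factor 2 at arguments below $2z$. At larger arguments the shifted tail is below $p^{-2}$.

By Chernoff's bounds, with probability $1-e^{-cn^2}$ at least $d$ of the $|Z_j|$ exceed $s$, and at most $5n^2$ exceed $s-1/n$. A union bound over the net proves the first claim in (a). The cutoff bound follows because selected columns are orthogonal to $u_k$ and $\|M_kX_j\|\le C\sqrt n$.

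The same event shows that, for all $u$ near $u'$, the set $\mathcal N$ lies among the indices of the $5n^2$ largest $|Z_j|$. These indices have at most $(5n^2)^d\le e^{3n}$ subsets of size $d-m$. For each such subset put $v=\sum_j\operatorname{sgn}(Z_j)X_j$.

Given $Z$, the component of $v$ orthogonal to $u'$ is spherical Gaussian, with variance at most $\tau_{\max}d$ per coordinate. Its squared norm is at most $Cdn\log n$ except with probability $e^{-10n\log n}$. This bound therefore holds for all subsets and net points. For the subset $\mathcal N$ we also have $u'^\top v\ge cdz$. Hence
$$\|M_{\mathcal N}u\|\le n^{-2}+\frac{C\sqrt{dn\log n}}{dz}\le C\sqrt{\log n/\gamma}.\qquad∎$$

**Proof of Proposition 2.** The *record* of a run lists $(\mathcal F_i,|\mathcal N_i|,\lambda_i)$ for $i\le k$, together with $|\mathcal N_{k+1}|$. There are $n^{O(1)}$ possible records.

Define the *replay* of a fixed record as follows. In iteration $i$, the candidates are $\mathcal F_i\setminus\mathcal F_{i-1}$ and the recorded number of highest-scoring unselected noise predictors. Apply the selection step with $\lambda_i$. Then add $\mathcal F_i$ and the selected noise predictors to the model.

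Removing candidates whose coefficients are zero does not change the lexicographically first minimizer. So the actual run has the same models and residuals as the replay of its own record.

(a) For a fixed record, regress $x_{\mathcal J}$ on $(y,x_{\mathcal F_k})$ in the population. This gives $X_{\mathcal J}=Ya^\top+X_{\mathcal F_k}B+E$ for a deterministic matrix $B$. The rows of $E$ are independent $N(0,\Omega)$ vectors, and $E$ is independent of all data used in the replay. Both models in (a) have size $o(n)$. Gaussian tail and singular value bounds, with a union bound over the records, prove (a).

(b) Continue each replay after iteration $k$ by running the actual algorithm without the columns in $\mathcal J$. The continuation is independent of $E$. Its models are nested, so at most $n$ of them are distinct.

By a union bound, w.h.p. every such model $\mathcal S$ with $|\mathcal S|\le n/2$, and every $j\in\mathcal J$, satisfy
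$$|X_j^\top u_{\mathcal S}|\le|a_j|\sqrt{R_k}+O(\sqrt{\log n}),\qquad\|M_{\mathcal S}X_j\|^2\ge\|(M_{\mathcal S}-u_{\mathcal S}u_{\mathcal S}^\top)E_j\|^2\ge cn.$$
The actual run follows its continuation until a member of $\mathcal J$ first becomes a candidate. At that moment its score would be $o(z)$, contradicting Proposition 1(a).

(c) If a noise predictor $j$ is not in $\mathcal S_k$, the first $k$ iterations are also a replay on the data without column $j$. One simply reduces $|\mathcal N_i|$ by one whenever $j$ was a candidate.

For fixed $j$ and a fixed record, $X_j$ is independent of this replay. Thus $\|PX_j\|^2$ is chi-squared with at most $k+2$ degrees of freedom. For fixed $\eta>0$, it exceeds $(1+\eta)z^2$ with probability at most $p^{-1-\eta+o(1)}$. Also $\|M_iX_j\|^2=(1+o(1))n$ outside an event of probability $p^{-3}$. There are $pn^{O(1)}=p^{1+o(1)}$ pairs of an index and a record, so a union bound finishes the proof. ∎

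**Proof of Proposition 3.** We use induction on $k$, so $\omega_i=(1+o(1))z$ for $i<k$. For an independent $G\sim N(0,I_n)$ and $i\le k$, we have $\|M_iG\|^2=(1+o(1))n$ except with probability $p^{-3}$. Hence
$$\Pr\{\psi_i(G)>sz\}=p^{-s^2+o(1)}\qquad\text{for fixed }0<s\le3/2.\tag{15}$$

Fix the index sets of the earlier candidates. The event that these sets occur is the intersection of an event about the revealed columns with one event $\{X_j\in D\}$ for each unrevealed column. Here
$$D=\{v:\psi_i(v)<\omega_i\text{ for all }i<k\}$$
depends only on the revealed data. So the unrevealed columns are conditionally independent, each with the Gaussian law conditioned on $D$. Couple them with the $G_j$ by taking $X_j=G_j$ if $G_j\in D$, and otherwise drawing $X_j$ afresh from the conditioned law.

Choose $\eta\in(0,1)$ with $2(1-\eta)^2>1+\kappa$. Call a vector *high* if its score $\psi_k$ exceeds $(1-\eta)z$. Since the models are nested, $0\le u_i^\top u_k=\sqrt{R_k/R_i}\le\kappa$ for $i<k$.

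A high vector outside $D$, with the typical norms above, has inner products of size at least $(1-\eta-o(1))z$ with both $u_k$ and some $u_i$. Its projection on their span then has squared norm at least
$$\frac{2(1-\eta-o(1))^2z^2}{1+\kappa}\ge(1+c)z^2.$$
For $G$ this has probability $O(p^{-1-c})$. Hence w.h.p. no $G_j\notin D$ is high. By Proposition 2(c), no unselected earlier noise candidate is high either. By (15), the expected number of redrawn columns that are high is at most $p^{-(1-\eta)^2+o(1)}$.

Thus w.h.p. the high noise columns outside $\mathcal S_k$ are exactly the high $G_j$. By (15) and $\log d=o(\log p)$, the $d$ largest scores of the $G_j$ are all $(1+o(1))z$. At most $m$ candidates come from $\mathcal U$, and $d\to\infty$. This proves the coupling statement and the claims about $\omega_k$ and $\zeta$.

Finally, let $M'=M_k-u_ku_k^\top$. The score of $G_j$ depends only on $G_j^\top u_k$ and $\|M'G_j\|$. Given these quantities for all $j$, the vectors $H_kG_j$ remain independent standard Gaussians in the range of $H_k$. The directions of the $M'G_j$ remain independent and uniform.

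For the $d$ highest-scoring vectors, it follows that $\|H_kW\|=O(\sqrt{|\mathcal S_k|}+\sqrt d)=o(\sqrt n)$. Also, $M'W$ is a standard Gaussian matrix on a space of dimension $(1-o(1))n$, with its columns rescaled by factors $1+o(1)$. This gives $W^\top W=n(I+o(1))$. Both bounds pass to subsets of the columns, which proves (6). ∎

**Proof of Proposition 4.** (a) Let
$$D=Q(b)-\|M_{\mathcal B}\tilde Y\|^2=n\sum_jp_\lambda(|b_j|)+\|H_{\mathcal B}\hat r\|^2.$$
At most $D/(n\lambda^2)$ coefficients exceed $\lambda$ in absolute value. Every other index in $\mathcal B$ has $|X_j^\top\hat r|=\mu$ by (1). By (7), any $q\le s_0$ of these indices satisfy $q\mu^2\le2\tau_{\max}nD$, that is, $q\le8\tau_{\max}D/(n\lambda^2)$. For small $\delta$ this bound is below $s_0$, so it applies to their total number. This proves (a).

(b) Put $\Delta=b-b^0$, which has at most $s_0$ nonzero entries. From $Q(b)\le Q(b^0)$ and (7),
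$$\tfrac12\tau_{\min}\|\Delta\|^2\le\sum_j\big\{2\delta\lambda|\Delta_j|+p_\lambda(|b_j^0|)-p_\lambda(|b_j|)\big\}.$$
Take $\delta\le\min(1/2,\tau_{\min}/8)$. A term with $b_j^0\ne0$ is at most $2\lambda|\Delta_j|$. A term with $b_j^0=0$ is nonpositive if $|b_j|\le\lambda$, and is at most $2\delta\Delta_j^2$ otherwise. Hence $\tfrac14\tau_{\min}\|\Delta\|^2\le2\lambda\|b^0\|_0^{1/2}\|\Delta\|$. ∎
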